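# How Rare Can Ties Be in Large Elections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $m\ge3$ alternatives and let $n\to\infty$ agents vote under the Impartial Culture (IC). Xia showed that, divisibility obstacles aside, $k$-way ties have probability $\Theta(n^{-(k-1)/2})$ under integer scoring rules, STV, Coombs, maximin, and Schulze. We determine when an anonymous and neutral rule can do better. So that tie-breaking cannot hide a tie, we count an election as $k$-way tied if each of $k$ alternatives can be made a winner by changing at most $k-1$ votes.

The answer depends on the largest prime power $q$ dividing $m$. The minimum probability over all anonymous and neutral rules is $\Theta(n^{-(k-1)/2})$ if $k\le q$, and $\Theta(n^{-(k-2)})$ if $q<k\le2q$. For $k>2q$ we prove an upper bound whose exponent grows exponentially in $k/q$, and for $k=m>2q$ the minimum is $n^{-\Theta(m!)}$. The classical rate is therefore optimal exactly when $k\le q$. When $m!\mid n$, the same rates hold for exact ties among rules with closed polyhedral winning regions.

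We also prove two further lower bounds. A smoothed adversary with sufficiently concentrated distributions forces the classical rate on every anonymous rule that respects solid supermajorities. Under IC, every neutral rule, anonymous or not, has three-way ties with probability at least $1/(400n)$.

## 1 Introduction

Suppose that a large society must choose among six alternatives and wants a rule that rarely leaves four of them tied. It insists only on treating voters equally (anonymity) and alternatives equally (neutrality). With $n$ uniformly random votes, plurality gives a four-way tie with probability of order $n^{-3/2}$. So do Borda, STV, and maximin. Can any rule do better? Would the answer change with seven alternatives?

Voting rules have been compared by their decisiveness since the work of Gillett [8] and Marchant [13]. Xia [20] obtained the likelihood of $k$-way ties for most common rules. The most decisive of them share the rate $n^{-(k-1)/2}$, although their definitions have little in common. This suggests a universal barrier, which an analysis of individual rules cannot establish.

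> *How rare can ties be under an anonymous and neutral voting rule?*

The barrier turns out to exist for some numbers of alternatives and not for others.

**Example 1.** With seven alternatives, the rate $n^{-3/2}$ for four-way ties is optimal. With six, the optimum is $\Theta(n^{-2})$. For all-way ties, the optimum is $\Theta(n^{-5})$ with eleven alternatives and $\Theta(n^{-6})$ with thirteen. With twelve it is $O(n^{-119{,}750{,}400})$.

**The Model.** Exact ties can be hidden. Anonymous and neutral tie-breaking removes them at every profile without a symmetry [19, 21], although the election remains just as close. We therefore call a profile a *$(k,b)$-tie* if each of at least $k$ alternatives can be made a winner by changing at most $b$ votes. Here $b$ is a constant, and $b=0$ gives exact ties. The notion applies to every rule. For neutral rules whose winning regions are closed and polyhedral, the order of the probability does not depend on $b\ge0$ when $m!\mid n$ (Proposition 1).

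**Our Contributions.** Let $q$ be the largest prime power dividing $m$, and let $t=\lfloor(k-1)/q\rfloor$. Table 1 summarizes the main result, Theorem 3.

*Table 1. Minimum probability of a $(k,b)$-tie under IC over all anonymous and neutral rules, for fixed $m\ge3$, $2\le k\le m$, and $b\ge k-1$.*

| Range | Minimum probability |
|---|---|
| $k\le q$ | $\Theta(n^{-(k-1)/2})$ |
| $q<k\le2q$ | $\Theta(n^{-(k-2)})$ |
| $k>2q$ | $O(n^{-2^{t-1}(k-3)-1})$ |
| $k=m>2q$ | $\Omega(n^{-(m!-1)/2})$ and $O(n^{-m!/4})$ |

The lower bounds assume nothing beyond the two axioms. The upper bounds are attained by Pareto efficient rules with closed polyhedral winning regions. The table gives the exact order for every $k$ when $m\le11$, and for every $m$ when $k\le8$. We do not determine the exact exponent when $k>2q$.

Two more theorems each drop one axiom. Theorem 4 replaces neutrality by a weak supermajority condition. It shows that a smoothed adversary with sufficiently concentrated distributions can force the classical rate for all $k$ and $m$. Theorem 5 drops anonymity and gives a lower bound of $1/(400n)$ for $(3,2)$-ties, for all $m\ge3$ and all $n$.

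**Technical Innovations.** We first convert the optimization over rules into a question about equivariant maps (Theorem 1). For lower bounds, we place a symmetric complex at random among the likely histograms. If ties are too rare, the complex misses them all, and the rule defines a map that cannot exist. Conversely, such maps yield rules with few ties.

We then study the resulting topological index (Theorem 2). The range $q<k\le2q$ lies beyond the usual obstruction of Borsuk–Ulam type, and we settle it with a multiplicative obstruction. The constructions use an operation that doubles connectivity and can be applied $t$ times.

### 1.1 Related Work and Discussions

**Likelihood of ties.** The closest work is [20], which analyzes given rules. We use its two probabilistic tools, stated below as Facts 1 and 2. Xia [19, 21] optimizes tie-breaking subject to anonymity and neutrality. That problem treats each profile separately, with no constraint between neighboring profiles. Freeman, Brill, and Conitzer [7] define ties through the winners at nearby profiles. Closed polyhedral rules are an irresolute form of the hyperplane rules of Mossel, Procaccia, and Rácz [14].

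**Isoperimetry.** Two-way lower bounds belong to the classical theory of Harper [9] and Talagrand [17]. Isaksson, Kindler, and Mossel [10] prove polynomial lower bounds for interfaces of three or more outcomes in their study of manipulation. Theorem 5 concerns ties and has the optimal order in $n$. Its semigroup estimate follows the method of Ivanisvili, van Handel, and Volberg [11]. Bader and Sauer [3] use real-valued fillings to reach codimension two in a different setting.

**Equivariant topology.** For $k=m$, the prime-power obstruction is due to Özaydin [15] and Volovikov [18], and Özaydin showed that this first obstruction vanishes for other $m$. Avvakumov and Kudrya [2] show that all obstructions vanish when $m$ is neither a prime power nor twice one; see also [1]. We use their theorem for the last row of Table 1. The case $k=m=2q$ of Theorem 2 is the setting of their Question 1.6.

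A single step of our doubling operation combines Özaydin's transfer idea with the suspension criterion for sections described by Klein and Williams [12]. Detecting fixed components by ring homomorphisms is an idea from Smith theory [6]. Our random placement argument is a lattice version of Crofton-type averaging.

## 2 Preliminaries

**Basic Setting.** Let $\mathcal A=[m]$ with $m\ge3$, let $\mathcal L$ be the set of rankings of $\mathcal A$, and put $M=m!$. The histogram of a profile $P\in\mathcal L^n$ is $\mathrm{Hist}(P)\in\mathbb Z_{\ge0}^M$. The group $G=S_m$ acts on alternatives, rankings, profiles, and histograms. Its action on rankings is free.

A *rule* $r$ maps each profile to a nonempty set of winners. It is *anonymous* if $r(P)$ depends only on $\mathrm{Hist}(P)$, and *neutral* if $r(gP)=g\,r(P)$ for all $g\in G$. It is *Pareto efficient* if no alternative is unanimously preferred to a winner.

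A set $\Pi$ of distributions on $\mathcal L$ is *strictly positive* if all their entries are at least some $\epsilon>0$. We write $P\sim\vec\pi$ when the votes are independent with distributions $\pi_1,\dots,\pi_n$.

**Definition 1 (Likelihood of ties).** Let $r_b(P)$ be the union of $r(P')$ over the $n$-profiles $P'$ that differ from $P$ in at most $b$ votes. The profile $P$ is a *$(k,b)$-tie* if $|r_b(P)|\ge k$. We write $\mathrm{Tie}_b(r,k,n)$ for the probability of this event under IC, where the votes are independent and uniform. Its *max smoothed likelihood* is
$$\widetilde{\mathrm{Tie}}{}^{\max}_{\Pi,b}(r,k,n)=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}\big(|r_b(P)|\ge k\big).$$

**Definition 2 (Closed polyhedral rules).** A rule is *closed polyhedral* if, for each alternative $a$, we have $a\in r(P)$ exactly when $\mathrm{Hist}(P)$ lies in a fixed finite union of cones $\{x:Ax\le0\}$ with integer matrices $A$.

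Such rules are anonymous. They include integer scoring rules, maximin, Schulze, and the parallel-universes versions of STV, Coombs, and ranked pairs.

**Fact 1** ([20, Theorem 1]). *Let $\Pi$ be closed and strictly positive. Let $\mathcal H=\{x:Ax\le\vec c\}$ with $A$ an integer matrix, and let its characteristic cone $\{x:Ax\le0\}$ have codimension $d$. Suppose that $\mathcal H$ contains the histogram of an $n$-profile. Then $\sup_{\vec\pi\in\Pi^n}\Pr(\mathrm{Hist}(P)\in\mathcal H)$ is $\Theta(n^{-d/2})$ if the cone meets the convex hull of $\Pi$, and $\exp(-\Theta(n))$ otherwise.*

**Fact 2** ([20, Lemma 1]). *For all $\epsilon,K>0$ there is $c=c(M,\epsilon,K)>0$ with the following property. If all entries of $\pi_1,\dots,\pi_n$ are at least $\epsilon$, then every histogram of $n$ votes within distance $K\sqrt n$ of $\sum_j\pi_j$ has probability at least $c\,n^{-(M-1)/2}$.*

**Equivariant maps.** A *$G$-map* is a continuous map commuting with the action of $G$. A *free complex* is a finite simplicial complex with a simplicial $G$-action in which only the identity fixes a point. A nonempty space is *$c$-connected* if its homotopy groups vanish through degree $c$. A free complex of dimension at most $c+1$ has a $G$-map to every $c$-connected $G$-space, by extension over one orbit of simplices at a time.

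## 3 The Tie Index and Main Technical Theorems

Let $X_{m,k}$ be the set of probability vectors on $\mathcal A$ with at most $k-1$ nonzero entries. It is the $(k-2)$-skeleton of a simplex, and it is $(k-3)$-connected. Away from $k$-way ties, averaging the winners of nearby profiles gives a point of $X_{m,k}$.

**Definition 3 (Tie index).** The *tie index* $\tau(m,k)$ is the least dimension of a free complex with no $G$-map to $X_{m,k}$. It is $\infty$ if there is no such complex.

**Theorem 1 (From the index to probabilities).** *Fix $m\ge3$ and $2\le k\le m$, and let $\tau=\tau(m,k)$.*

*(i) Suppose that $\tau<\infty$ and $b\ge\lfloor(\tau+1)/2\rfloor$. There are $c>0$ and $n_0$ such that $\mathrm{Tie}_b(r,k,n)\ge c\,n^{-\tau/2}$ for all $n\ge n_0$ and all anonymous and neutral rules $r$.*

*(ii) Let $e=\min(\tau,M/2)$. There is a neutral, Pareto efficient, closed polyhedral rule $r$ with $\mathrm{Tie}_b(r,k,n)=O(n^{-e/2})$ for every fixed $b\ge0$.*

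**Theorem 2 (The value of the index).** *Let $m\ge3$ and $2\le k\le m$. Let $q$ be the largest prime power dividing $m$, and put $t=\lfloor(k-1)/q\rfloor$. Then*
$$\tau(m,k)\ge2^t(k-3)+2.$$
*Equality holds when $t\le1$. That is, $\tau(m,k)=k-1$ for $k\le q$, and $\tau(m,k)=2k-4$ for $q<k\le2q$.*

**Remarks on the role of $q$.** A group of order $q$ can permute the alternatives with all orbits of size $q$. If $k\le q$, it fixes no point of $X_{m,k}$. If $q<k\le2q$, its fixed points are isolated, and further symmetries permute them transitively. These facts give the two obstructions. The constructions rest on the identity
$$\gcd\left\{\binom mj:1\le j\le q\right\}=1.\tag{1}$$
To see it, let $p$ be any prime and let $p^a$, with $a\ge0$, be its largest power dividing $m$. Lucas's theorem gives $\binom m{p^a}\equiv m/p^a\not\equiv0\pmod p$.

Both theorems are proved in Appendix A.

## 4 Optimal Likelihood of Ties

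The proofs for this section are in Appendix B.

### 4.1 Anonymous and Neutral Rules

**Theorem 3 (Optimal likelihood under IC).** *Fix $m\ge3$, $2\le k\le m$, and $b\ge k-1$. With $q$ and $t$ as above, the minimum of $\mathrm{Tie}_b(r,k,n)$ over all anonymous and neutral rules is*
$$\begin{cases}\Theta(n^{-(k-1)/2})&\text{if }k\le q,\\ \Theta(n^{-(k-2)})&\text{if }q<k\le2q,\\ O(n^{-2^{t-1}(k-3)-1})&\text{if }k>2q.\end{cases}$$
*If $k=m>2q$, the minimum is $\Omega(n^{-(m!-1)/2})$ and $O(n^{-m!/4})$. Each upper bound is attained by a neutral, Pareto efficient, closed polyhedral rule that depends only on $m$ and $k$.*

Since $q\ge3$, the condition $k>q$ implies $k-2>(k-1)/2$. Thus the classical rate is optimal if and only if $k\le q$.

**Proposition 1 (Exact ties).** *Let $r$ be neutral and closed polyhedral, and let $2\le k\le m$. There is an integer $d$ such that $\mathrm{Tie}_b(r,k,n)=O(n^{-d/2})$ for every fixed $b$, and $\mathrm{Tie}_0(r,k,n)=\Omega(n^{-d/2})$ along multiples $n$ of $m!$.*

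Hence, along multiples of $m!$, all the rates in Theorem 3 also hold for exact ties within the class of neutral closed polyhedral rules. The constants in the lower bounds may then depend on the rule.

### 4.2 Smoothed Likelihood without Neutrality

A rule *respects $\delta$-solid support* if $r(P)\cap S\ne\emptyset$ whenever at least $(1-\delta)n$ votes rank a nonempty set $S$ above its complement. Plurality, Borda, and every rule satisfying mutual majority have this property for $\delta<1/m$.

**Theorem 4 (A universal smoothed lower bound).** *Fix $m\ge3$, $2\le k\le m$, $b\ge\lfloor k/2\rfloor$, and $0<\delta<1/m$. Let $\Pi$ be closed and strictly positive. Suppose that for each ranking $R$ it contains a distribution $\pi_R$ with $\pi_R(R)\ge1-\delta/2$. Then every anonymous rule that respects $\delta$-solid support satisfies*
$$\widetilde{\mathrm{Tie}}{}^{\max}_{\Pi,b}(r,k,n)=\Omega(n^{-(k-1)/2}),$$
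*with constants independent of $r$. Borda attains this order.*

The hypothesis on $\Pi$ holds for Mallows models that allow a sufficiently small dispersion parameter.

### 4.3 Three-Way Ties without Anonymity

**Theorem 5 (All neutral rules).** *For every $m\ge3$, every $n\ge1$, and every neutral rule $r$,*
$$\mathrm{Tie}_2(r,3,n)\ge\frac1{400\,n}.$$

The theorem covers weighted and district-based systems. For fixed $m$, Borda shows that the order $1/n$ is optimal.

## 5 Future Work

Three questions remain. First, what is the exact exponent when $k>2q$? The smallest open case is $m=12$, $k=9$. Second, we have not shown that our rules can be made monotone. Does monotonicity restore the classical rate under IC? Third, do the lower bounds of Theorem 3 for $4\le k\le2q$ hold without anonymity?

## Appendix A. Materials for Section 3

### A.1 Rounding and Random Simplices

Let $V_n=\{x\in\mathbb R^M:x\cdot\vec1=n\}$. For $x\in V_n$, let $\mathrm{Rd}(x)$ be the set of integer points of $V_n$ nearest to $x$ in Euclidean distance. This correspondence is equivariant and has a closed graph. Call $x$ *$d$-generic* if no $d+2$ of its coordinates have the same fractional part.

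**Lemma 1 (Rounding).** *Every $h\in\mathrm{Rd}(x)$ satisfies $|x-h|_\infty\le1$. If $x$ is $d$-generic, then any two histograms in $\mathrm{Rd}(x)$ differ by at most $\lfloor(d+1)/2\rfloor$ vote changes.*

*Proof.* Moving one unit of $h$ from coordinate $j$ to coordinate $i$ cannot bring it closer to $x$. Hence $(x_i-h_i)-(x_j-h_j)\le1$ for all $i,j$. The entries of $x-h$ sum to zero, so the first claim follows.

Let $h'\in\mathrm{Rd}(x)$, and suppose that $h'_i>h_i$ and $h'_j<h_j$. Add the inequality above to $(x_j-h'_j)-(x_i-h'_i)\le1$. This gives $(h'_i-h_i)+(h_j-h'_j)\le2$. Both differences therefore equal $1$, both inequalities are tight, and $x_i-x_j$ is an integer. So all coordinates at which $h$ and $h'$ differ have the same fractional part in $x$, and $|h-h'|_1\le d+1$. ∎

We say that a subset of $V_n$ *hits* a set $B$ of histograms if it contains a point $x$ with $\mathrm{Rd}(x)\cap B\ne\emptyset$.

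**Lemma 2 (Random simplices).** *Fix $d$, $K$, and $\epsilon>0$. Let $\pi_1,\dots,\pi_n$ have all entries at least $\epsilon$, and put $\mu=\sum_j\pi_j$. Let $\Sigma$ be the convex hull of at most $d+1$ independent points. Suppose that each is uniform in a ball of radius $\sqrt n$ in $V_n$, centered within $K\sqrt n$ of $\mu$. For large $n$, the following hold.*

*(a) All roundings of points of $\Sigma$ are histograms, and almost surely all points of $\Sigma$ are $d$-generic.*

*(b) For every set $B$ of histograms, $\Pr(\Sigma\text{ hits }B)\le C\,n^{d/2}\Pr_{P\sim\vec\pi}(\mathrm{Hist}(P)\in B)$, where $C=C(M,d,K,\epsilon)$.*

*Proof.* Every rounding has all coordinates at least $\epsilon n-O(\sqrt n)$, so it is a histogram.

Let $z(\lambda)$ be the point of $\Sigma$ with barycentric weights $\lambda$. One weight is at least $1/(d+1)$. Conditioning on the other vertices shows that $z(\lambda)$ has density $O(n^{-(M-1)/2})$ in $V_n$.

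The map $\lambda\mapsto z(\lambda)$ is always $O(\sqrt n)$-Lipschitz. For $0<\rho\le1$, a deterministic set of $O((\sqrt n/\rho)^d)$ weight vectors therefore has $\rho$-dense image in $\Sigma$. For any Borel set $F\subseteq V_n$ with $\rho$-neighborhood $F^{+\rho}$, a union bound gives
$$\Pr(\Sigma\cap F\ne\emptyset)=O\Big((\sqrt n/\rho)^d\,n^{-(M-1)/2}\,\mathrm{vol}(F^{+\rho})\Big).\tag{2}$$

The nongeneric points within $(K+1)\sqrt n$ of $\mu$ lie in finitely many affine subspaces of codimension $d+1$ in $V_n$. For fixed $n$, their $\rho$-neighborhood has volume $O(\rho^{d+1})$. Letting $\rho\to0$ proves (a).

For (b), discard the members of $B$ farther than $(K+2)\sqrt n$ from $\mu$, since they cannot be hit. Apply (2) with $\rho=1$ to the set of points with a rounding in $B$. By Lemma 1 the volume is $O(|B|)$. By Fact 2, $|B|\,n^{-(M-1)/2}=O(\Pr(\mathrm{Hist}(P)\in B))$. ∎

**Lemma 3 (Colorings).** *Suppose that a free complex has a $G$-map $f$ to $X_{m,k}$. Then the vertices of some iterated barycentric subdivision have an equivariant coloring by $\mathcal A$ with at most $k-1$ colors on each simplex.*

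*Proof.* Subdivide until the closed star of every vertex lies in some open set $\{f_a>0\}$. Color one vertex of each orbit by such an $a$, and extend equivariantly. At any point of a simplex, $f_a>0$ for each color $a$ of that simplex. ∎

### A.2 Proof of Theorem 1

**Proof of (i).** Put $d=\tau$, and let $Y$ be a $d$-dimensional free complex with no $G$-map to $X_{m,k}$. After a barycentric subdivision, the vertices of each simplex belong to distinct orbits.

For one vertex $v$ in each orbit, independently choose $z(v)$ uniformly from the ball of radius $\sqrt n$ about $(n/M)\vec1$ in $V_n$. Set $z(gv)=gz(v)$, and extend affinely to a $G$-map $z:Y\to V_n$. The ball is $G$-invariant, so Lemma 2 applies to the image of every simplex.

Let $B$ be the set of histograms of $(k,b)$-ties of $r$. Suppose that $\mathrm{Tie}_b(r,k,n)<c\,n^{-d/2}$, where $c$ is small in terms of $Y$ and $M$. By Lemma 2, some realization of $z(Y)$ is $d$-generic and does not hit $B$. Define
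$$U_a=\{y:\ a\in r(h)\text{ for some }h\in\mathrm{Rd}(z(y))\}.\tag{3}$$
These sets are closed, cover $Y$, and satisfy $gU_a=U_{ga}$. If a point $y$ belonged to $k$ of them, Lemma 1 would put $\mathrm{Rd}(z(y))$ inside $B$. So no $k$ of them meet.

Use a $G$-invariant metric on $Y$. By compactness, no $k$ of their $\rho$-neighborhoods meet when $\rho>0$ is small. Normalizing the vector $\big(\max\{0,\rho-\mathrm{dist}(y,U_a)\}\big)_{a\in\mathcal A}$ now gives a $G$-map $Y\to X_{m,k}$, a contradiction.

**Proof of (ii). Step 1: A free complex.** The hyperplanes $x_R=x_{R'}$ divide $V_0$ into rational simplicial cones, indexed by the ordered partitions of $\mathcal L$. A cone with $j$ blocks has codimension $M-j$. If $g\ne1$ preserves a cone, then it preserves each block. Since $g$ fixes no ranking, each block has at least two elements, so the codimension is at least $M/2$.

For each nonzero cone $C$, let $v_C$ be the sum of its primitive integer generators. By barycentric subdivision, each $x\in V_0$ has a unique expression $x=\sum_C\lambda_C(x)v_C$ with nonnegative coefficients supported on a chain of cones. The functions $\lambda_C$ are continuous, positively homogeneous, and piecewise linear with rational pieces.

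Let $Y\subset V_0$ have the vertices $v_C$ with $\operatorname{codim}C<e$, and one simplex for each chain of such cones. An element of $G$ fixing a point of $Y$ preserves every cone in the supporting chain. Since $e\le M/2$, the complex $Y$ is free. Its dimension is $e-1<\tau$, so Lemma 3 gives a colored subdivision $Y'$.

**Step 2: Scores.** The vector $\sum_{\operatorname{codim}C<e}\lambda_C(x)v_C$ is uniquely a nonnegative combination of the vertices of a simplex of $Y'$. Let $\Psi_a(x)$ be the sum of the coefficients of the vertices colored $a$. Extend $\Psi$ to $\mathbb R^M$ by orthogonal projection onto $V_0$.

The map $\Psi$ is equivariant, continuous, positively homogeneous, and piecewise linear with rational pieces. Its entries are nonnegative, and at most $k-1$ of them are positive. Hence $k$ entries can share the maximum only where $\Psi=0$. This happens only within finitely many rational subspaces of codimension at least $e$.

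A $(k,b)$-tie of the rule $\arg\max_a\Psi_a(\mathrm{Hist}(P))$ has its histogram within a bounded distance of one of these subspaces. Such a neighborhood lies in a polyhedron whose characteristic cone is the subspace. By Fact 1, the probability is $O(n^{-e/2})$.

**Step 3: Pareto efficiency.** Let $\mathrm{Bo}_a(x)\in[0,(m-1)n]$ be the Borda score of $a$ at the histogram $x$. Define
$$\gamma(x)=\max\{0,\ x\cdot\vec1-2M\min_Rx_R\},\qquad \Phi_a=\Psi_a+K\min\{\mathrm{Bo}_a,\ m\gamma\}.$$
Here $K$ is an integer such that $\Psi_a<Kn$ on all histograms of $n$ votes. Let $r(P)=\arg\max_a\Phi_a(\mathrm{Hist}(P))$. This rule is neutral and closed polyhedral.

Except with exponentially small probability under IC, $\gamma=0$ at all profiles within $b$ changes of $P$. So the bound of Step 2 holds for $r$. If all agents prefer $a'$ to $a$, then some ranking is absent, so $\gamma=n$. Also $\mathrm{Bo}_{a'}\ge\mathrm{Bo}_a+n$. Therefore $\Phi_{a'}>\Phi_a$, and $r$ is Pareto efficient. ∎

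### A.3 Proof of Theorem 2: The Obstructions

Write $X=X_{m,k}$ and $D=\dim X=k-2$. Put $d=D+1$ if $k\le q$, and $d=2D$ if $q<k\le2q$. In the second case $k\ge4$, so $d\ge D+1$ in both cases. We prove that $\tau\le d$.

Write $q=p^a$ and $s=m/q$, and let $E=(\mathbb Z/p)^a$. Identify $\mathcal A$ with the group $\Gamma=E\times\mathbb Z/s$. Translations make $\Gamma$ a subgroup of $G$. All coefficients are in $\mathbb F_p$.

We use the localization theorem [16; 5, Chapter III]. *There is a homogeneous, central, nonnilpotent $\xi\in H^*(E)$ such that, for every finite $E$-complex $X$, restriction to the fixed set,*
$$H_E^*(X)\to H_E^*(X^E)=H^*(E)\otimes H^*(X^E),$$
*becomes an isomorphism after inverting $\xi$.* Here $H_E^*(X)$ is equivariant cohomology, that is, the hypercohomology of $E$ with coefficients in the cochain complex $C^*(X)$ [4, Chapter VII]. Put $\Lambda=H^*(E)[\xi^{-1}]$, which is a nonzero ring.

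Let $Y$ be the join of $d+1$ copies of $G$. It is free, $d$-dimensional, and $(d-1)$-connected. Suppose that there is a $G$-map $f:Y\to X$. By Lemma 3, we may subdivide $Y$ and take $f$ to be simplicial. Pass once more to the barycentric subdivisions of both complexes. The vertices of each simplex are now ordered, and both $f$ and the group actions respect these orders. Thus $f^*$ preserves the cup product of simplicial cochains.

**Step 1: Completing the cochains of $Y$.** The chain complex $C_*(Y)$ is the beginning of a free $\mathbb F_p[\Gamma]$-resolution of $\mathbb F_p$. Complete it to a resolution $C_*$ by adding free modules in degrees above $d$. The complex $C_*\otimes C_*$ is exact in positive degrees, so the Alexander–Whitney diagonal extends to an equivariant chain map $C_*\to C_*\otimes C_*$.

The dual complex $C^*$ therefore has a product that agrees with the cup product of $Y$ in total degrees at most $d$. The inclusion of constants $\mathbb F_p\to C^*$ is a multiplicative, $\Gamma$-equivariant quasi-isomorphism. So the hypercohomology of $E$ with coefficients in $C^*$ is the ring $H^*(E)$, and $\mathbb Z/s$ acts trivially on it.

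**Step 2: The induced homomorphism.** The cochains of $X$ have degree at most $D$. Since $d\ge D+1$, the map $f^*:C^*(X)\to C^*$ commutes with the differentials. If $d=2D$, it also preserves products, because any product of two cochains in its image has degree at most $d$.

Taking hypercohomology and inverting $\xi$ gives a $\Lambda$-linear map
$$\sigma:\Lambda\otimes H^*(X^E)\to\Lambda.$$
It satisfies $\sigma(1)=1$ and is invariant under $\mathbb Z/s$. When $d=2D$, it is a ring homomorphism.

**Step 3: The contradiction.** A point of $X^E$ is a probability vector that is constant on each $E$-orbit, and these orbits have size $q$.

If $k\le q$, then $X^E$ is empty. The domain of $\sigma$ is zero, which contradicts $\sigma(1)=1$.

If $q<k\le2q$, then $s\ge2$, and $X^E$ consists of the uniform distributions on the $s$ orbits. The domain of $\sigma$ is $\Lambda^s$, and $\mathbb Z/s$ permutes its coordinate idempotents $\epsilon_1,\dots,\epsilon_s$ transitively. They therefore have a common image $u$. Then
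$$u=\sigma(\epsilon_1^2)=u^2=\sigma(\epsilon_1\epsilon_2)=0,$$
although $\sum_i\sigma(\epsilon_i)=1$. This is again a contradiction. ∎

### A.4 Proof of Theorem 2: The Constructions

We construct a $2^t(k-3)$-connected $G$-space with a $G$-map to $X=X_{m,k}$. Every free complex of dimension at most $2^t(k-3)+1$ then maps to $X$, as required. For $t=0$, take $X$ itself. Assume from now on that $t\ge1$, so that $k\ge4$. All spaces are compactly generated.

Let $Z$ be the finite $G$-set of subsets $T\subseteq\mathcal A$ with $1\le|T|\le q$, and let $G_T$ be the stabilizer of $T$. Call a $G$-map *locally null* if, for every $T\in Z$, it factors by $G_T$-maps through a $G_T$-equivariantly contractible space.

**Lemma 4 (Doubling).** *Let $A_0\to A_1\to\dots\to A_\ell$ be $\ell\ge1$ locally null $G$-maps, where $A_\ell$ is $c$-connected and $c\ge1$. Then there is a sequence $B_1\to\dots\to B_\ell$ of $\ell-1$ locally null $G$-maps such that $B_\ell$ is $2c$-connected and has a $G$-map to $A_\ell$.*

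To apply the lemma, let $A_0=\emptyset$, let $A_i=X_{m,iq+1}$ for $0<i<t$, and let $A_t=X$. For $T\in Z$, consider the uniform distribution on $T$ together with all segments joining it to $A_i$. This set contains $A_i$, lies in $A_{i+1}$, and is star-shaped about a $G_T$-fixed point. So each inclusion $A_i\to A_{i+1}$ is locally null. Applying the lemma $t$ times, starting from $c=k-3$, gives the desired space.

*Proof of Lemma 4.* **Step 1: A map of degree one.** Let $W=\mathbb R^m\oplus\mathbb R$, with $G$ permuting the first $m$ coordinates. Let $S^W$ be its one-point compactification, based at infinity.

For $1\le j\le q$, define $\beta_j:S^W\to S^W$ as follows. For each $T$ of size $j$, map the open ball of radius $1/3$ about $(\mathbf1_T,0)$ onto $W$ by translation and radial stretching. Send all other points to infinity. This is a based $G$-map of degree $\binom mj$.

The sphere $S^W$ is a suspension in the last coordinate, on which $G$ acts trivially. Hence based $G$-homotopy classes of maps out of $S^W$ form a group, and degree and postcomposition are homomorphisms. By (1), some integer combination $\beta$ of the $\beta_j$ has degree $1$.

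**Step 2: An approximation with a fixed point.** For a space $A$, let $SA$ be its unreduced suspension. Its points are $[a,u]$ with $0\le u\le1$, its poles are $0$ and $1$, and its base point is $0$. Let $F(A)$ be the space of all based maps $S^W\to S^W\wedge SA$, with the conjugation action. Let $\iota\in F(A)$ be the map $w\mapsto w\wedge1$.

Let $Q(A)$ be the space of paths in $F(A)$ from the constant map to $\iota\beta$. There is a natural equivariant map
$$J_A:A\to Q(A),\qquad J_A(a)(u)(w)=\beta(w)\wedge[a,u].$$

If $A$ is $c$-connected, then $J_A$ is $(2c+1)$-connected: it is bijective on homotopy groups below degree $2c+1$ and surjective in that degree. Indeed, it factors as
$$A\to\mathrm{Paths}_{SA}(0,1)\to\mathrm{Paths}_{F(A)}(*,\iota)\to Q(A).$$
By the Freudenthal suspension theorem, the first map is $(2c+1)$-connected. The same theorem, applied to the $(c+1)$-connected space $SA$, shows that the second is $(2c+2)$-connected. The third is precomposition with $\beta$. It is an ordinary homotopy equivalence because $\beta$ has degree $1$.

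For $A=Z$, each $\iota\beta_j$ is equivariantly null-homotopic. On the ball indexed by $T$, use the homotopy $\beta_j(w)\wedge[T,u]$. Hence $\iota\beta$ is equivariantly null-homotopic. A null-homotopy is a $G$-fixed point $\omega\in Q(Z)$.

**Step 3: The homotopy fiber.** Let $H\le G$, and let $A$ be an $H$-space equipped with an $H$-map $Z\to A$. Let $\omega_A\in Q(A)$ be the image of $\omega$, and define
$$\mathcal D(A)=\{(a,\eta):\ a\in A,\ \eta\text{ is a path in }Q(A)\text{ from }J_A(a)\text{ to }\omega_A\}.$$
This is an $H$-space with an $H$-map to $A$. The construction is functorial for $H$-maps compatible with the maps from $Z$. It has two further properties.

- If $A$ is $c$-connected, then $\mathcal D(A)$ is $2c$-connected. This follows from Step 2 and the long exact homotopy sequence.
- If $A$ is $H$-contractible, then so is $\mathcal D(A)$. Indeed, $SA$ then contracts equivariantly to its base point, so $F(A)$ and $Q(A)$ are $H$-contractible. The homotopy fiber of an $H$-map between $H$-contractible spaces, taken over a fixed point, is $H$-contractible.

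**Step 4: The new sequence.** Since $A_0\to A_1$ is locally null, $A_1$ has a $G_T$-fixed point for every $T\in Z$. Choosing one for a representative of each orbit gives a $G$-map $Z\to A_1$. Composition gives compatible maps $Z\to A_i$ for all $i\ge1$. Put $B_i=\mathcal D(A_i)$.

Fix $1\le i<\ell$ and $T\in Z$. Factor the given map as $A_i\to C\to A_{i+1}$, where $C$ is $G_T$-contractible, and equip $C$ with the composite map from $Z$. Then $B_i\to B_{i+1}$ factors through the $G_T$-contractible space $\mathcal D(C)$. So the new maps are locally null. Finally, $B_\ell$ is $2c$-connected and maps to $A_\ell$. ∎

## Appendix B. Materials for Section 4

### B.1 Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** For $k\le2q$, Theorem 2 gives $\lfloor(\tau+1)/2\rfloor\le k-1\le b$. Theorem 1(i) then gives the first two lower bounds.

The three displayed upper bounds follow from Theorems 1(ii) and 2, because $2^t(k-3)+2\le M/2$. For $t=0$, this inequality follows from $m-1\le m!/2$. For $t\ge1$, we have $m\ge6$ and $q\ge3$, so the left side is at most $2^{m/3}m\le m!/2$.

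Now let $k=m>2q$. Then $m$ is neither a prime power nor twice a prime power. For such $m$, Avvakumov and Kudrya [2, Theorem 1.1] prove that every compact Hausdorff space with a free $S_m$-action has an equivariant map to $\mathbb R^m$ avoiding the constant vectors. Subtracting the least entry and normalizing gives a map to $X_{m,m}$. Hence $\tau=\infty$, and Theorem 1(ii) gives $O(n^{-M/4})$.

For the lower bound, let $g$ be an $m$-cycle. Form a histogram $h$ from $\lfloor n/M\rfloor$ copies of every ranking, some complete $g$-orbits of rankings, and fewer than $m$ other votes. Every $g^ih$ is within $m-1$ changes of $h$. By neutrality, the winners of these histograms cover $\mathcal A$. Thus $h$ is an $(m,b)$-tie, and by Fact 2 it has probability $\Omega(n^{-(M-1)/2})$. ∎

**Proof of Proposition 1.** Consider the intersections of $k$ cones from Definition 2 that belong to $k$ distinct alternatives. By neutrality, all alternatives win at the histogram $\vec1$, so some intersection contains $\vec1$. Let $d$ be the least codimension of such an intersection. When $M\mid n$, it contains the histogram $(n/M)\vec1$, and Fact 1 gives the lower bound.

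A $(k,b)$-tie satisfies the inequalities of some $k$ cones belonging to distinct alternatives, up to an additive constant. Its histogram therefore lies in one of finitely many polyhedra whose characteristic cones are these intersections. Fact 1 gives the upper bound. ∎

### B.2 Proof of Theorem 4

**Step 1: A family of electorates.** Let $\Delta$ be the simplex of probability vectors on $[k]$, and let $\xi$ be uniform in $[0,k^{-2}]^k$. For $\lambda\in\Delta$, let $R(\lambda,\xi)$ rank $[k]$ by decreasing $\lambda_a+\xi_a$, followed by $k+1,\dots,m$. Define
$$\phi(\lambda)=\mathbb E_\xi\,\pi_{R(\lambda,\xi)}.$$
This map is Lipschitz, because the law of $\lambda+\xi$ is Lipschitz in total variation.

For each $\lambda$, some nonempty $S(\lambda)\subseteq\operatorname{supp}\lambda$ is ranked on top for every $\xi$. If $\lambda$ has full support, take $S(\lambda)=[k]$. Otherwise its sorted entries fall from at least $1/k$ to $0$ in $k-1$ steps. Some gap exceeds $k^{-2}$, and we take the alternatives above that gap. Thus $\phi(\lambda)$ ranks $S(\lambda)$ on top with probability at least $1-\delta/2$.

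**Step 2: A tie must be hit.** Take the standard edgewise subdivision of $\Delta$ of order $\lceil\sqrt n\rceil$. Each maximal simplex has diameter $O(n^{-1/2})$ and shares a vertex with at most $N=N(k)$ others. For each vertex $v$, independently choose $z(v)$ uniformly from the ball of radius $\sqrt n$ about $n\phi(v)$ in $V_n$. Extend $z$ affinely. Then $|z(\lambda)-n\phi(\lambda)|=O(\sqrt n)$ throughout $\Delta$.

Rounding the mixture weights shows that each $n\phi(v)$ is within $O(1)$ of $\sum_j\pi_j$ for some $\vec\pi\in\Pi^n$. So Lemma 2, with $d=k-1$, applies to the image of each simplex with a suitable $\vec\pi$.

For large $n$, every histogram in $\mathrm{Rd}(z(\lambda))$ has at least $(1-\delta)n$ votes ranking $S(\lambda)$ on top. It therefore has a winner in $\operatorname{supp}\lambda$. The closed sets $U_1,\dots,U_k\subseteq\Delta$ defined by (3) thus satisfy $\lambda\in\bigcup_{a\in\operatorname{supp}\lambda}U_a$ for all $\lambda$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this property have a common point. By Lemmas 1 and 2(a), $z(\Delta)$ almost surely hits the set $B$ of histograms of $(k,b)$-ties.

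**Step 3: Ties are likely in one electorate.** For each maximal simplex, consider the event that its image hits $B$. Each event is mutually independent of all but at most $N$ others. If all had probability at most $1/(\mathrm e(N+1))$, the Lovász local lemma would give positive probability that none occurs. This contradicts Step 2, so one event has larger probability.

Lemma 2(b), applied to that simplex, gives $\vec\pi\in\Pi^n$ with $\Pr_{P\sim\vec\pi}(\mathrm{Hist}(P)\in B)=\Omega(n^{-(k-1)/2})$.

For Borda, a $(k,b)$-tie forces $k$ scores to differ by $O(1)$. This bounds $k-1$ independent linear forms, so Fact 1 gives the matching upper bound. ∎

### B.3 Proof of Theorem 5

In this subsection, $x$ denotes a profile and $\pi$ denotes the usual constant. Let $E_i$ average a function over the $i$-th vote. Put
$$D_i=I-E_i,\qquad L=\sum_iD_i,\qquad P_s=e^{-sL}=\prod_i(E_i+e^{-s}D_i).$$
On functions of mean zero, $L^{-1}=\int_0^\infty P_s\,ds$.

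**Lemma 5.** *Let $v_1,\dots,v_n$ map profiles to a Euclidean space, with $E_jv_j=0$ for all $j$. Then, for $s>0$,*
$$\mathbb E\Big|P_s\sum_jv_j\Big|\le(e^s-1)^{-1/2}\;\mathbb E\Big(\sum_j|v_j|^2\Big)^{1/2}.$$

*Proof.* Let $\varphi$ take values in the same space, with $|\varphi|\le1$. Fix $x$. Obtain $Y$ by independently keeping each vote with probability $e^{-s}$ and otherwise resampling it. Then $P_s\varphi(x)=\mathbb E\varphi(Y)$.

Let $p_j$ be the law of $Y_j$, and put $\xi_j=1-1/(Mp_j(Y_j))$. Then $D_jP_s\varphi(x)=\mathbb E[\varphi(Y)\xi_j]$. The $\xi_j$ are independent and centered. Their variances are at most $1/(e^s-1)$, because $p_j\ge(1-e^{-s})/M$. Bessel's inequality gives $\sum_j|D_jP_s\varphi(x)|^2\le1/(e^s-1)$.

Finally, $\mathbb E\langle\varphi,P_s\sum_jv_j\rangle=\mathbb E\sum_j\langle D_jP_s\varphi,v_j\rangle$. Apply Cauchy–Schwarz and maximize over $\varphi$. ∎

We will use $\int_0^\infty(e^s-1)^{-1/2}ds=\pi$ and $\int_0^\infty e^{-s}(e^s-1)^{-1/2}ds=\pi/2$.

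**Step 1: Circulation is supported on ties.** The group $G$ acts freely on profiles, so we can choose a winner $f(x)\in r(x)$ equivariantly. Identify $\mathcal A$ with $\mathbb Z/m$, and let $g$ be the shift by one. Let $B$ be the set of $(3,2)$-ties, and put $\nu=\Pr(B)$.

Define $\theta(0)=0$ and $\theta(j)=2j/m-1$ for $0<j<m$. This function on $\mathbb Z/m$ is odd, satisfies $|\theta|<1$, and has $\theta(j)\equiv2j/m\pmod1$. Put $\alpha(x,y)=\theta(f(y)-f(x))$. The sum of $\alpha$ around a closed walk is zero whenever $f$ takes at most two values on the walk.

Let $x^i$ be $x$ with its $i$-th vote resampled, and define $a_i(x)=\mathbb E[\alpha(x^i,x)\mid x]$. Antisymmetry gives $E_ia_i=0$. Put $w_{ij}=D_ia_j-D_ja_i$. Then $w_{ii}=0$ and $E_iw_{ij}=E_jw_{ij}=0$. For $i\ne j$, the value $w_{ij}(x)$ is the expected sum of $\alpha$ around the square $x^j,x,x^i,x^{ij}$. Hence $|w_{ij}|\le4$. If $x\notin B$, then $w_{ij}$ vanishes at every profile that agrees with $x$ outside $\{i,j\}$.

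**Step 2: An approximate potential.** The function $h=L^{-1}\sum_ja_j$ is $g$-invariant. Put $\eta_i=D_ih-a_i$. Then
$$\eta_i=L^{-1}\sum_jw_{ij}=\int_0^\infty P_s\sum_jw_{ij}\,ds.$$
Lemma 5, applied to $v_j=(w_{ij})_i$, gives
$$\mathbb E\Big(\sum_i\eta_i^2\Big)^{1/2}\le4\pi n\nu.\tag{4}$$

Let $S_{i,R}$ be the operator that sets the $i$-th vote to $R$. Since $E_iw_{ij}=0$, we have $S_{i,R}P_sw_{ij}=e^{-s}P_sS_{i,R}w_{ij}$. Apply Lemma 5 to $v_j=(M^{-1/2}S_{i,R}w_{ij})_{i,R}$, which also vanishes outside $B$. This gives
$$\mathbb E\Big(\sum_iE_i\eta_i^2\Big)^{1/2}\le2\pi n\nu.\tag{5}$$

**Step 3: A unit vector of mean zero.** Define $u=\exp\big(2\pi\mathrm i\,(2f/m-h)\big)$. We have $u(gx)=e^{4\pi\mathrm i/m}u(x)$. The factor differs from $1$ because $m\ge3$, so $\mathbb Eu=0$. Thus $u=L^{-1}\sum_iD_iu$, and Lemma 5 gives
$$1=\mathbb E|u|\le\pi\,\mathbb E\Big(\sum_i|D_iu|^2\Big)^{1/2}.\tag{6}$$

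Suppose that $x\notin B$ and that $y$ differs from $x$ only in vote $i$. The function $f$ takes at most two values as this vote varies, so $\alpha(y,x)=a_i(x)-a_i(y)$. Also $h(x)-h(y)=D_ih(x)-D_ih(y)$. Therefore
$$u(x)/u(y)=\exp\big(-2\pi\mathrm i\,(\eta_i(x)-\eta_i(y))\big).$$
Averaging over $y$ shows that $|D_iu|\le2\pi\big(|\eta_i|+(E_i\eta_i^2)^{1/2}\big)$ outside $B$. On $B$, we use $|D_iu|\le2$. Combining (4), (5), and (6) gives
$$1\le\pi\big(12\pi^2n+2\sqrt n\big)\nu\le400\,n\nu.\qquad∎$$
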